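# Optimal Round Complexity for Private $k$-PCA with an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, private $k$-PCA asks for the top-$k$ eigenspace of $\Sigma$ under differential privacy. Iterative algorithms need polynomially fewer samples than a single noisy release of the covariance. Those of Düngler and Sanyal (2026) use about $\kappa\log n$ rounds, where $1/\kappa$ is the relative eigengap. We determine how many rounds this saving requires.

Let $\omega=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. In the local model, saving a factor $d^\beta$ over the one-round sample size takes $(1+o(1))\,\beta\log d/(2\log\omega)$ rounds. This is about $\frac\beta4\sqrt\kappa\log d$ for large $\kappa$. Below this threshold, every protocol returns an almost orthogonal subspace on some instance, even with arbitrary randomizers and full interaction. Above it, a private Chebyshev iteration succeeds.

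In the central model, one-pass algorithms built from Gaussian mechanisms need $\Omega(\sqrt\kappa\log d)$ rounds for any polynomial saving, provided the privacy term of the optimal rate polynomially dominates the statistical term. For $nk\ge d^2$ they obey the same sharp threshold.

## 1 Introduction

The simplest private algorithm for principal component analysis (PCA) adds noise to the empirical covariance once (Dwork et al., 2014). For Gaussian data with a constant eigengap, it finds the top-$k$ eigenspace from about $d^{3/2}/\varepsilon$ samples. If each user must add their own noise, as in the local model, it uses about $d^3/\varepsilon^2$ samples.

Iteration does better. Following Liu et al. (2022), Düngler and Sanyal (2026) obtain Frobenius error $\tilde O(\sqrt{dk/n}+dk/(\varepsilon n))$ with a private block version of Oja's algorithm. This bound is nontrivial from about $d\sqrt k/\varepsilon$ samples. The price is a sequence of $T\asymp\kappa\log n$ releases, each chosen after seeing the previous one. When the samples sit on users' devices, each release costs a round of communication.

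Are these rounds necessary? Lower bounds on rounds are known for algorithms that see $\Sigma$ through matrix–vector products (Simchowitz et al., 2018) or linear measurements (Kacham and Woodruff, 2023). A private protocol has more freedom, since it may apply any function to a sample and may return to that sample later.

**Our Contributions.** Our first contribution is a lower bound for such protocols (Theorems 2 and 3). Whatever functions are applied to the samples, $T$ rounds raise the squared correlation with the target by a factor of at most $d^{o(1)}\omega^{2T}$. The main step shows that a round of nonlinear queries amounts to one round of linear measurements plus a small amount of extra information.

Our second contribution is a matching analysis of a private block Chebyshev iteration (Theorem 1). Together the two results give the number of rounds with its leading constant.

**Corollary (informal version of Corollary 1).** *Let $\beta>0$ be fixed and $k\ll d^{1-\beta}$. With $n=d^{3-\beta}/\varepsilon^2$ users, locally private $k$-PCA has a sharp threshold at*
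$$T^\star=\frac{\beta\log d}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}$$
*rounds. For constant $\varepsilon$ and $k=d^a$ with $0<a<1$, one-pass Gaussian-mechanism algorithms need $\Theta(\sqrt\kappa\log d)$ rounds to succeed from $d^{1+o(1)}\sqrt k$ samples.*

In particular, even at a constant eigengap, a local protocol with $o(\log d)$ rounds gains no polynomial factor over a non-interactive one.

Section 2 sets up the models and explains the linear case. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 related work and open problems. All proofs are in the appendices.

## 2 Problem Formulation

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, and let $V_k$ hold its top $k$ eigenvectors. An algorithm outputs $Q\in\mathbb R^{d\times k}$ with orthonormal columns. Its *overlap* is $\operatorname{ov}(Q)=\frac1k\|V_k^\top Q\|_F^2$, so that
$$\|QQ^\top-V_kV_k^\top\|_F^2=2k\,(1-\operatorname{ov}(Q)).$$
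We write $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm of a matrix, linear map or tensor. The space $\mathbb S$ of symmetric $d\times d$ matrices carries the Frobenius inner product. Each occurrence of $G$ is a fresh standard Gaussian vector, and $C$ denotes absolute constants.

**Assumption A ($(k,\kappa)$-model).**

- **A.1** The samples $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$.
- **A.2** $\lambda_1\le2$, $\lambda_k\ge1$ and $\lambda_{k+1}\le1-1/\kappa$.

Throughout, $d\to\infty$ with
$$2\le\kappa\le d^{o(1)},\quad k\le d^{1-\Omega(1)},\quad 0<\varepsilon\le1,\quad 0<\delta\le\tfrac1{nd},\quad \ell:=\log(nd/\delta)\le d^{o(1)}.$$
The number $\omega=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ satisfies
$$\omega\le6,\qquad \frac2{\sqrt\kappa}\le\log\omega\le\frac C{\sqrt\kappa},\qquad \omega+\frac1\omega+2=\frac{4\kappa}{\kappa-1}.$$
Differential privacy (DP) refers to replacing one sample.

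**Definition 1 (Local protocol).** In each of $T$ rounds, every user $i$ publishes a randomized, possibly empty, message. Its density, relative to a fixed $\sigma$-finite measure, may depend arbitrarily on $x_i$, public coins and all messages of earlier rounds. The whole transcript must be $(\varepsilon,\delta)$-DP. We set $n_{\rm eff}=n\varepsilon^2$.

**Definition 2 (Gaussian protocol).** In each of $T$ rounds, the algorithm uses earlier answers to choose a dimension $m$ and maps $\varphi_{t,i}:\mathbb R^d\to\mathbb R^m$ with $\|\varphi_{t,i}(x)-\varphi_{t,i}(x')\|\le\varepsilon$ for all $x,x'$. It receives $\sum_i\varphi_{t,i}(x_i)+G$. The protocol is *one-pass* if each $i$ has a nonconstant map in at most one round. We set $n_{\rm eff}=n^2\varepsilon^2$.

After rescaling, Definition 2 covers any sequence of sums released by the Gaussian mechanism with its standard $(\varepsilon,\delta)$ calibration. Examples are noisy covariance release, full-batch private gradient descent, and Private Oja's (Düngler and Sanyal, 2026, Algorithm 1).

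### 2.1 Theoretical Warmup

Our hard covariance is a shifted and rescaled copy of
$$X=\theta P+W.$$
Here $P$ is a uniformly random rank-$k$ projector, $W\sim\mathcal N(0,\frac2d\mathrm{Id}_{\mathbb S})$ is an independent GOE matrix, and $\theta$ is slightly larger than $\omega$. All samples share $W$, so it cannot be averaged away.

Suppose first that each round returns noisy *linear* measurements of $X$. Given $P$, the posterior of $W$ is Gaussian, and its mean $D_t$ is a martingale. Summing the variances of its increments gives
$$\mathbb E\|D_tP\|_F^2=\mathbb E\operatorname{tr}(M_tP),$$
where $0\preceq M_t\preceq(1+1/d)I$ has small trace and is known *before* round $t$.

Integration by parts in $P$ gives a bound in the other direction. Any $0\preceq M\preceq I$ known *after* round $t$ satisfies
$$\sqrt{\mathbb E\operatorname{tr}(MP)}\le\sqrt{\tfrac kd\,\mathbb E\operatorname{tr}M}+\theta\sqrt{\mathbb E\|D_tP\|_F^2}.$$
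So each round gains essentially a factor $\theta$.

Nonlinear queries break this argument, and they do contain more than a linear measurement.

**Example 1 (Two products in one round).** For Gaussian data,
$$\mathbb E\big[\|x\|^2xx^\top q\big]=(\operatorname{tr}\Sigma)\,\Sigma q+2\Sigma^2q .$$
One round of exact expectations therefore performs two steps of the power method.

The lower bound must show that privacy noise hides all such higher-order terms. It must do so under the posterior left by earlier rounds, and without losing a constant factor per round, because $\omega$ may be close to one.

## 3 Private Chebyshev Iteration

Let $\operatorname{clip}_R$ denote projection onto the Frobenius ball of radius $R$.

**Algorithm 1 (Private Chebyshev Iteration).**
*Input:* the samples, $k$, $\kappa$, round count $T\ge2$, block size $s$, and $(\varepsilon,\delta)$.

1. Split the samples into $T$ batches of size $b=\lfloor n/T\rfloor$. Set $R=C\sqrt{ds}$ and $\varsigma=2R\sqrt{2\log(1.25/\delta)}/\varepsilon$.
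2. Draw a uniformly random orthonormal $Y_0\in\mathbb R^{d\times s}$, and set $Y_{-1}=0$.
3. For $t=0,\dots,T-1$:
   - Choose an orthonormal $Q_t\in\mathbb R^{d\times s}$ whose span contains that of $Y_t$.
   - On the next batch, compute $S_t=\frac1b\big(\sum_i\operatorname{clip}_R(x_ix_i^\top Q_t)+\text{noise}\big)$. Noise with i.i.d. $\mathcal N(0,\varsigma^2)$ entries is added once in the central version, and by every user in the local version.
   - Set $Y_{t+1}=\frac{4\kappa}{\kappa-1}S_tQ_t^\top Y_t-2Y_t-Y_{t-1}$.
4. Return the top $k$ left singular vectors $Q$ of $S_{T-1}$.

Each sample enters one Gaussian mechanism, so both versions are $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014).

**Theorem 1 (Utility of Algorithm 1).** *Let Assumption A hold and $C(k+\ell)\le s\le d$. Put*
$$\eta=C\Big(\sqrt{dT/n}+Td\sqrt{s\ell/n_{\rm eff}}\Big),$$
*and suppose $\kappa T^3\eta\le1/8$. With probability $1-O(1/d)$,*
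$$\|QQ^\top-V_kV_k^\top\|_2\le C\kappa\Big(T^2\eta+T\sqrt{d/s}\;\omega^{-T}\Big).$$

*Remark.* With $s\asymp k+\ell$ and $T\asymp\sqrt\kappa\log n$, the central version has Frobenius error $\sqrt{dk/n}+dk/(\varepsilon n)$ up to powers of $\kappa$ and $\ell$. We have not optimized those powers. A larger block spends samples to save rounds.

## 4 Lower bounds for arbitrary queries

We reduce both kinds of protocol to a single query model.

**Definition 3 ($(T,N,H)$-analyst).** In round $t\le T$, the analyst chooses a measurable $\psi_t:\mathbb R^d\to\mathbb R^m$ with $\sup_x\|\psi_t(x)\|\le1$. It receives
$$Z_t=\sqrt N\;\mathbb E_{x\sim\mathcal N(0,\Sigma)}\psi_t(x)+G .$$
It then receives a side message $O_t$, whose law may depend on $\Sigma$ and the past. We require laws $\nu_t$, depending only on the past, such that for every $\Sigma$,
$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O_t\mid\Sigma,\text{past})\,\big\|\,\nu_t\big)\le H.$$

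**Theorem 2 (Lower bound for analysts).** *For every $(T,N,H)$-analyst there is a $\Sigma$ satisfying A.2 such that*
$$\mathbb E\operatorname{ov}(Q)\le d^{o(1)}\,\omega^{2T}\Big(\frac kd+\frac N{d^3}+\frac H{dk}\Big).$$

*Remark.* This also covers algorithms that ask $q$ statistical queries of tolerance $\alpha$ per round, with $N=\tilde O(q/\alpha^2)$ and $H=0$.

**Lemma 1 (Simulation).** *Under A.1, a $T$-round protocol can be simulated by a $(T,N,H)$-analyst as follows.*

1. *For a local protocol, $N=Cn\varepsilon^2\log^2(nTd)$ and $H=0$, up to total variation $2nT\delta+1/d$.*
2. *For a one-pass Gaussian protocol, $N=2n^2\varepsilon^2$ and $H=n\varepsilon^2$, exactly.*
3. *For any Gaussian protocol, $N=2n^2\varepsilon^2$ and $H=T+6T^2n^2\varepsilon^4$, exactly.*

**Theorem 3 (Lower bound for private protocols).** *For every $T$-round protocol there is a $\Sigma$ satisfying A.2 such that*
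$$\mathbb E\operatorname{ov}(Q)\le d^{o(1)}\,\omega^{2T}\Big(\frac kd+\frac{n_{\rm eff}}{d^3}+\chi\Big),\qquad
\chi=\begin{cases}0&\text{local,}\\ n\varepsilon^2/(dk)&\text{one-pass Gaussian,}\\ n^2\varepsilon^4/(dk)&\text{any Gaussian.}\end{cases}$$

**Corollary 1 (Round complexity).** *Suppose $d^2k(\kappa\ell)^C\le n_{\rm eff}\le d^{3-\Omega(1)}$. Fix $\xi\in(0,1)$ and let*
$$T^\star=\frac{\log(d^3/n_{\rm eff})}{2\log\omega}.$$

1. *In both models, Algorithm 1 with $\lceil(1+\xi)T^\star\rceil$ rounds and a suitable $s$ achieves $\|QQ^\top-V_kV_k^\top\|_2=o(1)$ with probability $1-o(1)$.*
2. *Every local protocol with at most $(1-\xi)T^\star$ rounds has $\mathbb E\operatorname{ov}(Q)=o(1)$ on some instance. The same holds for one-pass Gaussian protocols if $nk\ge d^2$, and for all Gaussian protocols if $\varepsilon\le\sqrt k/d$.*
3. *Whenever $\chi\le d^{-\Omega(1)}$, constant expected overlap on all instances requires $\Omega(\sqrt\kappa\log d)$ rounds.*

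*Remark.* For one-pass protocols, $\chi$ is the squared ratio of the statistical term $\sqrt{dk/n}$ to the privacy term $dk/(\varepsilon n)$. For $k\ge d^{2/3}$ the condition $nk\ge d^2$ is automatic, so the threshold is sharp for every $\varepsilon\le1$.

## 5 Related Work and Conclusion

**Related Work.** The sample complexity of private stochastic PCA is studied by Liu et al. (2022), Cai et al. (2024), Li et al. (2024), and Düngler and Sanyal (2026). Interaction is known to matter for other locally private tasks (Daniely and Feldman, 2019; Joseph et al., 2019).

The closest lower bounds concern linear access to a matrix. Simchowitz et al. (2018) use the deformed Wigner instance, which we borrow, to prove an $\Omega(\sqrt\kappa\log d)$ bound for matrix–vector queries, including batched ones. Kacham and Woodruff (2023) prove that $d^{2-\Omega(1)}$ general linear measurements per round require $\Omega(\log d/\log\log d)$ rounds at constant success probability. Neither result covers nonlinear functions of samples or gives the leading constant.

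Algorithm 1 combines known ideas: the noisy power method with an enlarged block (Hardt and Price, 2014) and Chebyshev momentum (Xu et al., 2018). Lemma 1 adapts the rejection sampling of Kasiviswanathan et al. (2011), and its third part uses a tracing computation in the style of Dwork et al. (2015). Lemma 6 exploits a data-processing coefficient only slightly below one, a device that Feldman et al. (2026) use for memorization lower bounds.

**Open Problems and Conclusion.** Chebyshev acceleration gives the optimal trade-off between rounds and samples for locally private $k$-PCA, up to $d^{o(1)}$ factors in the sample size. Our central-model results are less complete. They give no lower bound when $n\varepsilon^2\ge dk$, which includes constant $k$ with constant $\varepsilon$. They also do not cover other primitives, such as the stability-based histograms in AdaDPO (Düngler and Sanyal, 2026), unless their outputs fit the budget $H$. Closing the first gap would require using the structure of the sampling noise, which we treat as an arbitrary side message.

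## A Math Preliminaries

**(F1) Chain rules.** Let $O$ be the output of a channel with input $W\sim\mu$, and let $\mathsf g$ be another input law. Write $\mu_O,\mathsf g_O$ for the output laws and $\mu^O,\mathsf g^O$ for the Bayes updates. Then
$$\mathrm{KL}(\mu\|\mathsf g)=\mathrm{KL}(\mu_O\|\mathsf g_O)+\mathbb E\,\mathrm{KL}(\mu^O\|\mathsf g^O),$$
$$\mathbb E\,\mathrm{KL}(\mu^O\|\mathsf g)=\mathrm{KL}(\mu\|\mathsf g)+I(W;O).$$
Also, $I(W;O)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(O\mid W)\|\nu)$ for every law $\nu$.

**(F2) Gaussian inequalities.** Let $\mathsf g=\mathcal N(D,\mathcal C)$ with $\mathcal C\succ0$. Any $W\sim\mu$ can be coupled with $W^\circ\sim\mathsf g$ so that $\mathbb E\|\mathcal C^{-1/2}(W-W^\circ)\|^2\le2\,\mathrm{KL}(\mu\|\mathsf g)$ (Talagrand, 1996). If $\mathsf n$ is a Gaussian with covariance at least $\tau\mathcal C$, then
$$\mathrm{KL}(\mu*\mathsf n\,\|\,\mathsf g*\mathsf n)\le\mathrm{KL}(\mu\|\mathsf g)/(1+\tau).$$
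This is entropy decay for the Ornstein–Uhlenbeck semigroup (Gross, 1975), followed by data processing.

**(F3) Information and estimation.** If $S$ is bounded and $V=\sqrt L\,S+G$, then
$$\mathbb E\|S-\mathbb E[S\mid V]\|^2\le2I(S;V)/L.$$
This follows from $I=\frac12\int_0^L\mathrm{mmse}$ and the monotonicity of the mmse (Guo et al., 2005).

**(F4) The Grassmannian.** Give the rank-$k$ projectors the metric in which a tangent vector $\dot P$ has norm $\|(I-P)\dot PP\|_F$. The Ricci curvature is $d-2$. Hence a smooth positive density $\pi$ relative to the uniform law has relative entropy at most $\mathbb E_\pi\|\nabla\log\pi\|^2/(2(d-2))$ (Bakry and Émery, 1985). For symmetric $M$ and $f(P)=\operatorname{tr}(MP)$, differentiating along plane rotations gives
$$\nabla f=2(I-P)MP,\qquad\Delta f=2k\operatorname{tr}M-2df.$$

**(F5) Random matrices.** For $W\sim\mathcal N(0,\frac2d\mathrm{Id}_{\mathbb S})$, we have $\Pr(\|W\|_2>2+u)\le2e^{-du^2/4}$ (Davidson and Szarek, 2001). With probability $1-o(1)$, the spectral distribution of $W$ is within Kolmogorov distance $d^{-1/3}$ of the semicircle law (Götze and Tikhomirov, 2003).

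For fixed symmetric $A$ and a uniformly random orthonormal $U\in\mathbb R^{d\times k}$, with probability at least $1-1/d$,
$$\big\|U^\top AU-\tfrac{\operatorname{tr}A}dI\big\|_2\le C\|A\|_2\sqrt{(k+\log d)/d}.$$
This follows from concentration on the sphere and a net. We also use the standard bounds on Gaussian matrices and sample covariances (Vershynin, 2018).

## B Proofs

### B.1 Utility of Algorithm 1

*Proof of Theorem 1.* Put
$$B=\tfrac{2\kappa}{\kappa-1}\Sigma-I,\qquad E_t=\tfrac{4\kappa}{\kappa-1}(S_t-\Sigma Q_t)Q_t^\top,\qquad m_0=\tfrac16\sqrt{s/d}.$$
Then $Y_{t+1}=2BY_t-Y_{t-1}+E_tY_t$. On the span of $V_k$ we have $2B\succeq(\omega+1/\omega)I$. On its orthogonal complement, $\|B\|_2\le1$.

Each batch is independent of its $Q_t$. So with probability $1-O(1/d)$, nothing is clipped, $\sigma_k(V_k^\top Y_0)\ge m_0$, and for all $t$,
$$\|E_t\|_2\le\eta,\qquad\|V_k^\top E_t\|_2\le\eta m_0 .$$
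Indeed, the sampling error is $O(\sqrt{d/b})$ on $\mathbb R^d$ and $O(\sqrt{s/b})$ on the span of $V_k$ and $Q_t$. The privacy noise has entries of standard deviation $O(T\sqrt{ds\ell/n_{\rm eff}})$. Its norm is $O(\sqrt d)$ times this, or $O(\sqrt s)$ times this after multiplication by $V_k^\top$.

Take any unit $w$ in the row space of $V_k^\top Y_0$. Write $y_t=Y_tw$, $p_t=\|V_k^\top y_t\|$ and $y_t^\perp=(I-V_kV_k^\top)y_t$. Note that $p_0\ge m_0$. We show by induction on $t<T$ that
$$\|y_t\|\le2(T+p_t),\qquad p_{t+1}\ge\big(\omega-4(t+1)T\eta\big)p_t\ge p_t .$$

The Chebyshev polynomials of the second kind satisfy $|\mathsf U_j|\le j+1$ on $[-1,1]$, and
$$y_t=\mathsf U_t(B)y_0+\sum_{j<t}\mathsf U_{t-1-j}(B)E_jy_j.$$
The induction hypothesis therefore gives
$$\|y_t^\perp\|\le T+2T^2\eta\,(T+p_t),\tag{1}$$
which implies the first claim. It follows that $m_0\|y_t\|\le4Tp_t$, so
$$p_{t+1}\ge(\omega+1/\omega-4T\eta)p_t-p_{t-1}.$$
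Since $\omega-4T^2\eta\ge1$, the induction hypothesis gives $p_{t-1}\le(1/\omega+4tT\eta)p_t$. This proves the second claim.

Thus $p_{T-1}\ge m_0\omega^{T-1}/2$. By (1),
$$\|y_{T-1}^\perp\|/p_{T-1}\le\zeta:=4T/(m_0\omega^{T-1})+2T^2\eta.$$
The map $w\mapsto V_k^\top Y_{T-1}w$ is injective on the $k$-dimensional row space, so it is onto $\mathbb R^k$. Hence $\|(I-Q_{T-1}Q_{T-1}^\top)V_k\|_2\le\zeta$.

Consequently $S_{T-1}S_{T-1}^\top$ is within $O(\zeta+\eta)$ of a matrix that is block diagonal for the span of $V_k$ and its complement. The first block is at least $I$, and the second is at most $(1-1/\kappa)^2I$. The Davis–Kahan theorem completes the proof. ∎

### B.2 Simulation of private protocols

*Proof of Lemma 1.* **Local protocols.** Condition on the public coins. For a transcript through round $t$, let $q_{i,t}(x)$ be the product of the densities of user $i$'s messages when $x_i=x$, and let $\bar q_{i,t}=\mathbb E_xq_{i,t}(x)$. The transcript has density $\prod_i\bar q_{i,t}$. So given the past, the round-$t$ messages are independent, with densities $\bar q_{i,t}/\bar q_{i,t-1}$.

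For a candidate message $z$ of user $i$, let $w_z(x)$ be $q_{i,t}(x)/q_{i,t}(0)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Set $w_z=1$ if the denominator vanishes. Put $\tilde q_{i,t}=q_{i,t}(0)\,\mathbb E_xw_z(x)$.

Sampling $z$ proportionally to $\tilde q_{i,t}$ incurs conditional total variation error at most $\int|\bar q_{i,t}-\tilde q_{i,t}|\,dz/\bar q_{i,t-1}$. If $\tilde q_{i,t}\equiv0$, this bound holds for any sampler. Let $p_x$ be the transcript density when $x_i=x$ and the other samples are random. Averaged over the true past, the error is at most
$$\mathbb E_x\int\Big[(p_x-e^\varepsilon p_0)_++(e^{-\varepsilon}p_0-p_x)_+\Big]\le2\delta,$$
by privacy.

To sample, draw $r=\lceil C\log(nTd)\rceil$ candidates per user from that user's round-$t$ randomizer at input $0$. We wish to accept each with probability $\frac14\mathbb Ew_z\in[0.09,0.68]$ and keep the first one accepted.

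Ask the single query whose $nr$ coordinates are $(w_z-1)/(2\varepsilon\sqrt{nr})$. Its norm is at most one. With $N=Cn\varepsilon^2r^2$, the answer gives independent unbiased Gaussian estimates of all acceptance probabilities, each of variance $1/(4Cr)$. Accept with the estimated probability, clipped to $[0,1]$. The resulting bias is at most $e^{-r}$. Summed over users and rounds, the error is at most
$$nT(2\delta+re^{-r}+0.91^r)\le2nT\delta+1/d.$$

**Gaussian protocols.** We may assume $\varphi_{t,i}(0)=0$. Define
$$\psi_t=\frac1{n\varepsilon}\sum_i\varphi_{t,i},\qquad\bar\varphi_{t,i}=\varphi_{t,i}-\mathbb E_x\varphi_{t,i}(x),\qquad \zeta_t=\sum_i\bar\varphi_{t,i}(x_i).$$
Take $O_t=\sqrt2\,\zeta_t+G$. Then $(Z_t+O_t)/\sqrt2$ is a correctly distributed answer. By convexity, the expected divergence of $O_t$ from a standard Gaussian is at most $u_t:=\mathbb E\|\zeta_t\|^2$. In the one-pass case, the active summands are independent and centered given the past, so $\sum_tu_t\le n\varepsilon^2$.

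In general, $\sqrt2\,u_t=\sum_i\mathbb Ef_i$, where $f_i=\langle O_t,\bar\varphi_{t,i}(x_i)\rangle$. Fix $\Sigma$. Let $\mathbb P$ be the joint law of $x_i$ and the analyst's transcript, and let $\mathbb Q$ be the product of its marginals. Changing $x_i$ shifts the mean of each side message by at most $\sqrt2\varepsilon$, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\varepsilon^2$.

We have $\mathbb E_{\mathbb Q}f_i=0$, and $\mathbb Ef_i^2\le\varepsilon^2(1+2u_t)$ under both laws. Cauchy–Schwarz and $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$ give
$$\mathbb E_{\mathbb P}f_i\le2\varepsilon^2\sqrt{T(1+2u_t)}.$$
So $u_t\le a\sqrt{1+2u_t}$ with $a=\sqrt{2T}\,n\varepsilon^2$. Hence $u_t\le a+2a^2\le1+3a^2$, and summing over $t$ gives the stated $H$. ∎

### B.3 The hard instance

Let $X=\theta P+W$ as in Section 2.1, with
$$h=\frac1{\kappa\log d},\qquad\theta=(1+h)\omega,\qquad\gamma=\frac h{4\sqrt\kappa},\qquad c_0=\frac{1-1/\kappa}{4(1+\gamma)}.$$
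Put $\Omega_j=\{X:X\succeq-(2+j\gamma)I\}$. Define
$$\Sigma(X)=c_0\big(X+(2+3\gamma)I\big)\quad\text{on }\Omega_2,$$
and $\Sigma(X)=I$ elsewhere. Note that $1/\gamma=d^{o(1)}$.

**Lemma 2 (Reduction to the planted projector).** *For every analyst there is a $\Sigma$ satisfying A.2 with*
$$\mathbb E_\Sigma\operatorname{ov}(Q)\le\frac{C\kappa}k\,\mathbb E\operatorname{tr}(QQ^\top P),$$
*where the right side refers to the random instance $\Sigma(X)$.*

*Proof.* Let $\omega_1=(1+h/2)\omega$ and $z=\omega_1+1/\omega_1$. By convexity,
$$z\ge\omega+1/\omega+\tfrac h2(\omega-1/\omega)\ge\omega+1/\omega+8\gamma.$$
Therefore $c_0(z+2)\ge1$ and $z-2-\gamma\ge4/\kappa$.

Write $P=UU^\top$. The Stieltjes transform of the semicircle law at $z$ is $1/\omega_1$. By (F5), with probability $1-o(1)$ we have $\|W\|_2\le2+\gamma$ and
$$\theta\,U^\top(zI-W)^{-1}U\succeq\big(\theta/\omega_1-d^{-\Omega(1)}\big)I\succ I .$$
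Call this event $\mathcal E$. Conjugating $X-zI$ by $(zI-W)^{-1/2}$ shows that $X$ has $k$ eigenvalues above $z$ on $\mathcal E$. Moreover, $\lambda_{k+1}(X)\le2+\gamma$, $\lambda_1(X)\le\theta+2+\gamma$ and $X\in\Omega_1$. So $\Sigma(X)$ satisfies A.2 on $\mathcal E$.

Let $v_j$ be the eigenvectors of $X$. On $\mathcal E$, for $j\le k$,
$$v_j^\top Pv_j\ge(z-\|W\|_2)/\theta\ge4/(\theta\kappa).$$
Given $X$, the projector $P$ is independent of $Q$ and has density
$$p(P\mid X)\propto\exp\big(\tfrac{\theta d}2\operatorname{tr}(XP)\big).$$
This density is invariant under reflection in each $v_j$, so $\mathbb E[P\mid X]$ is diagonal in that basis. Thus
$$\mathbb E\operatorname{tr}(QQ^\top P)=\mathbb E\sum_j\|Q^\top v_j\|^2\,v_j^\top Pv_j\ge\frac{4k}{\theta\kappa}\,\mathbb E[\mathbf 1_{\mathcal E}\operatorname{ov}(Q)].$$
Averaging over $\mathcal E$ gives the required $\Sigma$. ∎

For a $\sigma$-field $\mathcal F$ that is conditionally independent of $P$ given $X$, define
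$$\phi(\mathcal F)^2=\tfrac1k\,\mathbb E\big\|\mathbb E[W\mid\mathcal F,P]\,P\big\|_F^2 .$$

**Lemma 3 (Knowledge of the projector).** *For $d\ge4$, we have $I(P;\mathcal F)\le\theta^2dk\,\phi(\mathcal F)^2$. Every $\mathcal F$-measurable matrix $0\preceq M\preceq I$ satisfies*
$$\sqrt{\mathbb E\operatorname{tr}(MP)/k}\le\sqrt{\mathbb E\operatorname{tr}M/d}+\theta\,\phi(\mathcal F).$$

*Proof.* The posterior density of $P$ is $\pi(\cdot)=\mathbb E[p(\cdot\mid X)\mid\mathcal F]$, which is smooth and positive. The Gaussian tails of $X$ allow differentiation under the expectation. Since $(I-P)XP=(I-P)WP$,
$$\nabla\log\pi(P)=\theta d\,(I-P)\,\mathbb E[W\mid\mathcal F,P]\,P .$$
The first claim follows from (F4).

For $f=\operatorname{tr}(MP)$, integration by parts gives $-\mathbb E\Delta f=\mathbb E\langle\nabla f,\nabla\log\pi\rangle$. Using (F4) and $\|MP\|_F^2\le f$, we get
$$2d\,\mathbb Ef-2k\,\mathbb E\operatorname{tr}M\le2\theta d\sqrt{k\,\mathbb Ef}\;\phi(\mathcal F).$$
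Solving this quadratic inequality proves the second claim. ∎

### B.4 Smoothness of queries

For a query $\psi$, let $F(X)=\mathbb E_{x\sim\mathcal N(0,\Sigma(X))}\psi(x)$. On $\Omega_2$, derivatives are those of the smooth function obtained from the affine formula for $\Sigma(X)$. Outside $\Omega_2$ we set them to zero.

**Lemma 4 (Dimension-free derivatives).** *For all $j\ge0$, we have $\|\nabla^jF\|_F\le j!\,\gamma^{-j}$.*

*Proof.* Let $p$ be the density of $\mathcal N(0,\Sigma)$. Its derivative in a covariance direction $A$ is $\frac12\langle A,\nabla_x^2p\rangle$. Hence
$$\nabla^jF[A_1,\dots,A_j]=2^{-j}\,\mathbb E\Big[\psi(x)\big\langle\tilde A_1\otimes\dots\otimes\tilde A_j,\mathrm{He}_{2j}(\Sigma^{-1/2}x)\big\rangle\Big],$$
where $\tilde A=c_0\Sigma^{-1/2}A\Sigma^{-1/2}$ and $\mathrm{He}_{2j}$ is the Hermite tensor.

The map $A\mapsto\tilde A$ has operator norm at most $1/\gamma$. Pairing with $\mathrm{He}_{2j}$ maps tensors into $L^2$ with operator norm $\sqrt{(2j)!}\le2^jj!$. Finally, $f\mapsto\mathbb E[\psi f]$ has Hilbert–Schmidt norm $(\mathbb E\|\psi\|^2)^{1/2}\le1$. Composing the three maps gives the bound. ∎

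From now on, fix a constant $c\in(0,1)$ and put $\tau=d^{-c}$. Let $W'$ be a copy of $W$ independent of everything else, and set
$$\widetilde W=W+\sqrt\tau\,W',\qquad\widetilde X=\theta P+\widetilde W.$$
These variables appear only in the analysis.

**Lemma 5 (Prediction from a noisy copy).** *Each query $\psi$ determines functions $\widetilde F$ and $\widetilde J$ such that*
$$\mathbb E\|\widetilde J(\widetilde X)-\nabla F(X)\|_F^2\le d^{-1+o(1)},$$
$$\mathbb E\|\widetilde F(\widetilde X)-F(X)-\sqrt\tau\,\nabla F(X)W'\|^2\le d^{-2+o(1)}.$$
*The query may be random and correlated with $X$.*

*Proof.* Let $B_u$ be Brownian motion on $\mathbb S$ with generator $\mathcal L=\frac1d\Delta$ and $B_\tau=\sqrt\tau W'$. With $r=\lceil1/c\rceil$, define
$$F^u=\sum_{j=0}^r\frac{(-u\mathcal L)^j}{j!}F,\qquad\text{so that}\qquad(\partial_u+\mathcal L)F^u=\frac{(-u)^r}{r!}\mathcal L^{r+1}F .$$
Take $\widetilde F=F^\tau$ and $\widetilde J=\nabla F^\tau$.

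Since $\dim\mathbb S\le d^2$, we have $\|\nabla^i\mathcal L^jF\|_F\le\|\nabla^{i+2j}F\|_F$. By Lemma 4, for $u\le\tau$, the function $F^u$ and its first two derivatives have norm at most $d^{o(1)}$. The drift $(\partial_u+\mathcal L)F^u$ and its gradient have norm at most $d^{-1+o(1)}$.

Condition on $\psi$ and on $X\in\Omega_1$. Stop at the first time $\rho$ at which $\|B_u\|_2=\gamma$, so that $X+B_u$ stays in $\Omega_2$. Itô's formula and isometry give, for $u\le\tau$,
$$\mathbb E\big\|\nabla F^{u\wedge\rho}(X+B_{u\wedge\rho})-\nabla F(X)\big\|_F^2\le d^{-1+o(1)}.\tag{2}$$
Up to a drift term of norm $d^{-1+o(1)}$, we also have
$$F^{\tau\wedge\rho}(X+B_{\tau\wedge\rho})-F(X)-\nabla F(X)B_{\tau\wedge\rho}=\int_0^{\tau\wedge\rho}\big(\nabla F^u(X+B_u)-\nabla F(X)\big)\,dB_u .$$
By (2), the integral has mean square at most $\frac2d\cdot d^{-1+o(1)}$.

By (F5) and Lévy's maximal inequality, the events $X\notin\Omega_1$ and $\rho\le\tau$ have probability at most $\exp(-d^{1-o(1)})$. Both errors in the statement have polynomially bounded fourth moments, so these events contribute negligibly. ∎

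### B.5 Linearizing a round

Write $F_t$ for the function associated with $\psi_t$. We generate round $t$ in four steps, which reveal more than the analyst needs.

1. Reveal $V_t=\sqrt{L_t}\,\nabla F_t(X)+G$, for a deterministic $L_t$ chosen in Section B.6. Let $\mathcal F_t^-$ contain the analyst's coins and everything revealed so far. Set
$$\mathcal B_t=\mathbb E[\nabla F_t(X)\mid\mathcal F_t^-],\qquad e_t=\mathbb E\|\nabla F_t(X)-\mathcal B_t\|_F^2 .$$
2. Reveal the linear measurement $Z_t'=\sqrt{2N}\,\mathcal B_tX+G$.
3. Reveal the remainder $Z_t''=\sqrt{2N}\,(F_t(X)-\mathcal B_tX)+G$.
4. Give the analyst $Z_t=(Z_t'+Z_t'')/\sqrt2$, and reveal $O_t$.

The analyst's transcript has the correct law. Let $\mathcal F_t$ be the information after step 4, and let $\mathcal F_0$ contain only the coins.

Let $\mathsf g_t=\mathcal N(D_t,\mathcal C_t)$ be the prior of $W$ updated, given $P$, with only the likelihoods of $Z_1',\dots,Z_t'$. Explicitly, $D_0=0$, $\mathcal C_0=\frac2d\mathrm{Id}$, and
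$$\mathcal C_t^{-1}=\mathcal C_{t-1}^{-1}+2N\mathcal B_t^*\mathcal B_t,$$
$$D_t=D_{t-1}+\sqrt{2N}\,\mathcal C_t\mathcal B_t^*\big(Z_t'-\sqrt{2N}\,\mathcal B_t(\theta P+D_{t-1})\big).\tag{3}$$

At any stage, with information $\mathcal F$ and current Gaussian $\mathsf g$, define
$$\mathcal D=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid\mathcal F,P)\,\|\,\mathsf g\big),\qquad\Psi=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid\mathcal F,P,\widetilde W)\,\|\,\mathsf g^{\widetilde W}\big).$$
Both start at zero. They stay finite because each step carries finite information. The quantity $\mathcal D$ measures the departure from the linear case of Section 2.1. We control it through $\Psi$, whose increments are easier to bound.

**Lemma 6 (Entropy budget).** *At every stage, $\mathcal D\le2\Psi/\tau$. Moreover:*

- *step 1 increases $\Psi$ by at most $L_td^{-1+o(1)}$;*
- *step 2 does not increase $\Psi$;*
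- *step 3 increases $\Psi$ by at most $N(d^{-2+o(1)}+4e_t/d)$;*
- *all occurrences of step 4 together increase $\Psi$ by at most $H$.*

*Finally,*
$$e_t\le\frac2{L_t}\Big(\theta^2dk\,\phi(\mathcal F_t^-)^2+\mathcal D(\mathcal F_t^-)\Big).\tag{4}$$

*Proof.* Apply (F1) to the channel $W\mapsto\widetilde W$. Its noise covariance is $\tau\mathcal C_0\succeq\tau\mathcal C_t$. So (F2) gives $\mathcal D\le\mathcal D/(1+\tau)+\Psi$, which implies the first claim.

In step 2, both measures in $\Psi$ are updated with the same likelihood. By (F1), $\Psi$ cannot increase.

In the other steps the Gaussian is unchanged. So $\Psi$ increases by the information that the new observation carries about $W$, given $(\mathcal F,P,\widetilde W)$. We bound this by (F1), using a comparison law that may depend on $\mathcal F$ and $\widetilde X$.

For step 1, use $\mathcal N(\sqrt{L_t}\,\widetilde J_t(\widetilde X),I)$ and Lemma 5. For step 4, use $\nu_t$. For step 3, use $\mathcal N(\sqrt{2N}(\widetilde F_t(\widetilde X)-\mathcal B_t\widetilde X),I)$. The expected divergence is then
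$$N\,\mathbb E\Big\|\big[\widetilde F_t(\widetilde X)-F_t(X)-\sqrt\tau\,\nabla F_t(X)W'\big]+\sqrt\tau\,(\nabla F_t(X)-\mathcal B_t)W'\Big\|^2 .$$
Lemma 5 bounds the bracket, and the second term has mean square $2\tau e_t/d$.

For (4), apply (F3) given $\mathcal F_{t-1}$:
$$\tfrac12L_te_t\le I(P;V_t\mid\mathcal F_{t-1})+I(W;V_t\mid\mathcal F_{t-1},P).$$
The first term is at most $I(P;\mathcal F_t^-)$, which Lemma 3 bounds. By (F1), the second equals $\mathcal D(\mathcal F_t^-)-\mathcal D(\mathcal F_{t-1})$. ∎

Let $M_t$ be the expectation of $\Xi^2$ over $\Xi\sim\mathcal N(0,\mathcal C_0-\mathcal C_t)$, with $\mathcal C_t$ held fixed. This matrix is $\mathcal F_t^-$-measurable and nondecreasing in $t$. We have $\mathbb EW^2=(1+1/d)I$, $\|\mathcal B_t\|_F\le1/\gamma$, and $\frac2d-(\frac d2+x)^{-1}\le4x/d^2$ for $x\ge0$. Hence
$$0\preceq M_t\preceq(1+1/d)I,\qquad\operatorname{tr}M_t\le\frac{8NT}{\gamma^2d^2}.\tag{5}$$
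Put $a_t=\sqrt{\mathbb E\operatorname{tr}(M_tP)/k}$, so that $a_0=0$.

**Lemma 7 (Posterior mean).** *Consider a stage $\mathcal F$ at which exactly $t$ linear measurements have been made. If $\mathcal D\le\bar{\mathcal D}$ at this and all earlier stages, then*
$$\phi(\mathcal F)\le a_t+2(t+1)\sqrt{\bar{\mathcal D}/(dk)} .$$

*Proof.* Fix $j\le t$ and condition on $(\mathcal F_j^-,P)$. Couple $W$ with $W^\circ\sim\mathsf g_{j-1}$ as in (F2), independently of the noise in $Z_j'$. By (3),
$$D_j-D_{j-1}=\Xi_j+(\mathrm{Id}-\mathcal C_j\mathcal C_{j-1}^{-1})(W-W^\circ).$$
Here $\Xi_j$ is the increment obtained with $W^\circ$ in place of $W$. Its conditional law is $\mathcal N(0,\mathcal C_{j-1}-\mathcal C_j)$.

The operator in the last term equals
$$\mathcal C_{j-1}^{1/2}\big(\mathrm{Id}-\mathcal C_{j-1}^{-1/2}\mathcal C_j\mathcal C_{j-1}^{-1/2}\big)\mathcal C_{j-1}^{-1/2}.$$
Its middle factor is a contraction, and $\mathcal C_{j-1}\preceq\frac2d\mathrm{Id}$. So that term has mean square at most $4\bar{\mathcal D}/d$.

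Let $z_j^2=\mathbb E\|D_jP\|_F^2/k$. Since $\Xi_j$ is conditionally centered and $\mathbb E[\Xi_j^2\mid\mathcal F_j^-,P]=M_j-M_{j-1}$,
$$z_j\le\big(z_{j-1}^2+a_j^2-a_{j-1}^2\big)^{1/2}+2\sqrt{\bar{\mathcal D}/(dk)} .$$
As $a_j$ is nondecreasing, induction gives $z_t\le a_t+2t\sqrt{\bar{\mathcal D}/(dk)}$. One more use of (F2) gives $\mathbb E\|\mathbb E[W\mid\mathcal F,P]-D_t\|_F^2\le4\bar{\mathcal D}/d$, and the lemma follows. ∎

### B.6 Proofs of the main results

*Proof of Theorem 2.* We may assume $1\le T\le\sqrt\kappa\log d$, since for larger $T$ the bound exceeds one. In particular, $T=d^{o(1)}$. Define
$$\sigma^2=\frac kd+\frac N{d^3}+\frac H{dk},\qquad b_t=d^{3c}\sigma\,\big(\theta(1+1/T)\big)^t,\qquad L_t=d^{2-2c}k\,b_{t-1}^2 .$$
For large $d$, we prove two claims by induction on $t$:

- $a_t\le b_t$;
- steps 1 and 3 of round $t$ each increase $\Psi$ by at most $d^{1-3c/2}k\,b_{t-1}^2$.

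Suppose the second claim holds for all steps performed up to some stage of round $t$. Lemma 6 then gives, at all stages up to that one,
$$\mathcal D\le2d^c\big(2Td^{1-3c/2}k\,b_{t-1}^2+H\big)\le d^{1-c/3}k\,b_{t-1}^2 .\tag{6}$$
The error term in Lemma 7 is therefore at most $d^{-c/7}b_{t-1}$.

Now assume both claims for earlier rounds. By Lemma 6, step 1 increases $\Psi$ by at most $d^{1-2c+o(1)}k\,b_{t-1}^2$, as claimed. So (6) holds at $\mathcal F_t^-$, and Lemma 7 gives
$$\phi(\mathcal F_t^-)\le(1+d^{-c/7})\,b_{t-1}.$$
Apply Lemma 3 to $M_t/(1+1/d)$ and use (5):
$$a_t\le\frac{\sqrt{8T}}\gamma\,\sigma+\theta\sqrt{1+1/d}\,(1+d^{-c/7})\,b_{t-1}\le\theta(1+1/T)\,b_{t-1}=b_t .$$

Next, (4) and (6) give $e_t\le Cd^{2c-1}$. So step 3 increases $\Psi$ by at most
$$CNd^{2c-2}\le Cd^{1+2c}\sigma^2\le Cd^{1-4c}b_{t-1}^2.$$
This completes the induction.

After round $T$, Lemma 7 gives $\phi(\mathcal F_T)\le2b_T$. Lemma 3 with $M=QQ^\top$ then gives
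$$\sqrt{\mathbb E\operatorname{tr}(QQ^\top P)/k}\le\sigma+2\theta b_T\le Cd^{3c}\sigma\,\omega^T,$$
because $(1+h)^T(1+1/T)^T\le e^2$. By Lemma 2, some admissible $\Sigma$ has $\mathbb E\operatorname{ov}(Q)\le C\kappa d^{6c}\sigma^2\omega^{2T}$. The required size of $d$ does not depend on the analyst, and $c>0$ was arbitrary. ∎

*Proof of Theorem 3.* Again assume $T\le\sqrt\kappa\log d$, and combine Lemma 1 with Theorem 2. The simulation error is at most $(2T+1)/d$, which the term $d^{o(1)}k/d$ absorbs. ∎

*Proof of Corollary 1.* For part 1, note that $T=O(\sqrt\kappa\log d)$. Take $s=\lfloor n_{\rm eff}/(d^2(\kappa\ell)^{12})\rfloor$. If the constant in the hypothesis is large enough, then $s$ is admissible in Theorem 1. Since $n\ge\sqrt{n_{\rm eff}}$, we also have $\kappa T^3\eta=o(1)$. The remaining error term is
$$\kappa T\sqrt{d/s}\,\omega^{-T}\le d^{o(1)}(n_{\rm eff}/d^3)^{\xi/2}=o(1).$$

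For part 2, the stated conditions make both $k/d$ and $\chi$ at most $n_{\rm eff}/d^3=\omega^{-2T^\star}$. Theorem 3 then bounds the expected overlap by $d^{o(1)}(n_{\rm eff}/d^3)^\xi=o(1)$.

For part 3, Theorem 3 shows that constant overlap forces $\omega^{2T}\ge d^{\Omega(1)}$. Since $\log\omega\le C/\sqrt\kappa$, this gives $T=\Omega(\sqrt\kappa\log d)$. ∎
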